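\documentclass[11pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mG}{\mathcal{G}}
\DeclareMathOperator{\dv}{div}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{How Many Sufficient Statistics Does Weak Consistency Need?\\
Sharp Bounds for Two Log-Concave Generalized Linear Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Expectation Propagation (EP) and the Tree-AMP framework replace the consistency of marginals by the matching of $d$ moments, and leave the choice of the sufficient statistics open. We determine how much this choice can gain for a variable in $\bbR^N$ shared by two smooth, well-conditioned, log-concave factors of generalized linear form. The statistics may be any measurable functions, provided that they are fixed before the factors and that their span contains $\|x\|^2$. For large $N$ and $N+1\le d\le e^{cN}$, the best possible worst-case error on the log-evidence, at the global optimum of the EP free energy, is of order
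\[
\min\{N,\;N^3/(\ln d)^4\}.
\]
In this sense isotropic Gaussian beliefs are optimal up to a constant factor as long as $\ln d=O(\sqrt N)$, and a bounded error takes $\exp\Theta(N^{3/4})$ statistics. The lower bound comes from an explicit pair of factors, separable in a random basis, whose posterior is exactly the standard Gaussian. It extends to all trees in which each variable has two neighbors.
\end{abstract}

\tableofcontents

\section{Introduction}

Message passing breaks a large inference problem into local ones. When the variables are high-dimensional the messages have to be compressed. Expectation Propagation (EP) does so by keeping only the moments of some sufficient statistics \citep{Minka2001}. Its fixed points are the stationary points of a Bethe free energy under \emph{weak consistency}, where neighboring marginals need only agree on these moments \citep{Heskes2005,Opper2005}. The optimal value of this free energy approximates the negative log-evidence.

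\citet{Baker2020} built the Tree-AMP package on this variational problem. Their formulation accepts any sufficient statistics. Their implementation uses isotropic Gaussian beliefs, which have $N+1$ parameters for a variable in $\bbR^N$, and they propose richer beliefs as a way to improve it. With unlimited statistics one recovers belief propagation, which is exact on a tree. This raises a quantitative question: how accurate can weak consistency be with $d$ statistics, if they are chosen in the best possible way?

In this paper we answer the question, up to constant factors, on the smallest tree where it arises. There is one variable and there are two factors, each a smooth and well-conditioned log-concave generalized linear model (GLM). The statistics are fixed before the factors, as they are in a library of modules, and their span contains $\|x\|^2$. For large $N$ and $N+1\le d\le e^{cN}$, the optimal worst-case error of the globally optimized free energy is of order $\min\{N,N^3/(\ln d)^4\}$. Isotropic beliefs already have error $O(N)$. Thus diagonal, structured and full covariance beliefs improve the worst case by at most a constant factor, and so does any other such family with $e^{O(\sqrt N)}$ statistics. In our hard example the beliefs can represent the posterior exactly, so the whole loss comes from relaxing consistency.

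Earlier analyses of the accuracy of EP fix a Gaussian family. \citet{Dehaene2015,Dehaene2018} obtain guarantees when there are many smooth factors. \citet{Cunningham2011} exhibit polyhedra on which the EP evidence is very inaccurate. State evolution describes isotropic beliefs when the weight matrices are independent and orthogonally invariant \citep{Rangan2019,Fletcher2018}. We are not aware of an earlier lower bound on the error of the EP free energy that is uniform over the statistics. The closest uniform bounds come from approximation theory. \citet{Rauh2013} studies the dimension that an exponential family on a finite set needs to approximate all distributions, whereas our posterior belongs to the family. \citet{Barron1993} and \citet{Yehudai2019} bound the dimension that a linear space needs to approximate ridge functions in mean square. Such bounds cannot detect the threshold $e^{\sqrt N}$, because polynomially many statistics approximate our factors in mean square (Section~\ref{sec:hard}).

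Our proofs borrow several ideas. Reducing an arbitrary low-dimensional space to polynomials of low degree is the strategy of the pattern matrix method \citep{Sherstov2011} and of lower bounds for linear programming relaxations \citep{Chan2016}. Hiding a moment-matching construction behind a random rotation is familiar from statistical query bounds \citep{Diakonikolas2017}. Perturbing a density by an oscillation that its moments cannot see goes back to \citet{Stieltjes1894}. For the upper bound we compress a feature map by random projection, as \citet{Lee2009} do for approximate rank. What we add is a moment-matching construction on the sphere with very small relative entropy, and an estimate showing that the error of the free energy is quadratic in the unresolved part of the factors.

In Section~\ref{sec:weak} we define the models and state the main theorem. Section~\ref{sec:lower} presents the hard example and its consequences for polynomial statistics and for larger trees. Section~\ref{sec:upper} gives the matching upper bound. The two main proofs are in the appendices.

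\section{Weak consistency with generic beliefs}\label{sec:weak}

In this section we specialize the variational problem of \citet{Baker2020} to one variable and two factors, which is the setting of \citet{Opper2005}. We then state its optimal error.

\subsection{Model settings}

The signal is $x\in\bbR^N$ and the factors are $f_k=e^{-V_k}$ for $k=1,2$. The measurements are fixed and omitted from the notation. The evidence, the posterior and the Helmholtz free energy are
\[
Z=\int f_1f_2\,dx,\qquad \pi=\frac{f_1f_2}{Z},\qquad F=-\ln Z .
\]
For $\kappa\ge4$, let $\mG_N(\kappa)$ be the class of pairs of factors of the form
\begin{equation}\label{glm}
V_k(x)=\sum_{j=1}^{M_k}\ell_{kj}(w_{kj}\cdot x),
\end{equation}
where the $w_{kj}$ are unit vectors, the losses $\ell_{kj}$ are $C^2$, and
\begin{equation}\label{class}
\sum_j w_{kj}w_{kj}^\intercal\preceq\kappa I,\qquad
|\ell_{kj}'(0)|\le\kappa,\qquad |\ell_{kj}''|\le\kappa,\qquad
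\nabla^2V_k\succeq \kappa^{-1}I .
\end{equation}

\begin{example}[Logistic regression]
Take a standard Gaussian prior and a design matrix with unit rows and bounded operator norm. Split the observations between two factors and give each factor the square root of the prior. The prior has the form Eq.~\eqref{glm} in the canonical basis, so the model belongs to $\mG_N(\kappa)$ with $\kappa$ independent of $N$.
\end{example}

\subsection{The EP free energy}

Let $\phi:\bbR^N\to\bbR^d$ be Borel measurable, and let $\mV$ be the linear span of its components and of the constants. We identify a natural parameter $\lambda$ with the function $\langle\lambda,\phi\rangle\in\mV$. The factor and variable log-partitions are
\[
A_k[P]=\ln\int f_k\,e^{P}dx,\qquad A_x[Q]=\ln\int e^{Q}dx,
\]
with values in $(-\infty,+\infty]$. We define the weak consistency approximation $F_\phi$ by the min--max formula of \citet[Proposition~2]{Baker2020}:
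\begin{equation}\label{Fphi}
-F_\phi=\sup_{\substack{Q\in\mV\\ A_x[Q]<\infty}}\;
\inf_{\substack{P_1,P_2\in\mV\\ P_1+P_2=Q}}
\Big\{A_1[P_1]+A_2[P_2]-A_x[Q]\Big\}.
\end{equation}
Here $e^{Q}$ is the unnormalized belief, and $e^{P_k}$ is the message sent to the factor $f_k$. We call $\phi$ \emph{admissible} if $\|x\|^2\in\mV$. No regularity or integrability is required.

\begin{example}[Gaussian beliefs]
The isotropic statistics $\phi(x)=(x,-\frac12\|x\|^2)$ are admissible, with $d=N+1$. So are the diagonal, structured and full covariance statistics, and every family obtained by adding further statistics to one of these.
\end{example}

\subsection{Optimal error}

The best worst-case error available with $d$ statistics is
\[
\mathcal{E}_\kappa(N,d)=\inf_{\phi}\;\sup_{(f_1,f_2)\in\mG_N(\kappa)}|F_\phi-F|,
\]
where the infimum is over admissible $\phi$ with at most $d$ components.

\begin{theorem}[Optimal error of weak consistency]\label{thm:main}
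There are absolute constants $N_0,c_0,c>0$, and for each $\kappa\ge4$ a constant $C_\kappa$, such that for all $N\ge N_0$ and $N+1\le d\le e^{c_0N}$,
\[
c\,\min\Big\{N,\frac{N^3}{(\ln d)^4}\Big\}
\;\le\;\mathcal{E}_\kappa(N,d)\;\le\;
C_\kappa\min\Big\{N,\frac{N^3}{(\ln d)^4}\Big\}.
\]
\end{theorem}

For fixed $\kappa$, the error per coordinate can therefore be made to vanish if and only if $\ln d/\sqrt N\to\infty$. The total error becomes bounded when $\ln d$ reaches the order $N^{3/4}$.

\paragraph{Proofs} The lower bound follows from Proposition~\ref{prop:lower} and the upper bound is Proposition~\ref{prop:upper}. Both use the Gibbs inequality
\begin{equation}\label{gibbs}
\ln\EE_q e^{g}\ge\EE_p\, g-\KL[p\Vert q],
\end{equation}
valid when $g$ is integrable under $p$.

\section{Lower bound for all sufficient statistics}\label{sec:lower}

In this section we present the hard example and explain why moment matching overestimates its evidence.

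\subsection{A model with a Gaussian posterior}\label{sec:hard}

Let $\gamma$ be the standard Gaussian density on $\bbR^N$. For a frequency $\omega\ge1$ and an orthogonal matrix $U$, set
\begin{equation}\label{hard}
H(x)=\frac{1}{4\omega^2}\sum_{j=1}^N\cos(\omega x_j),\qquad
H_U(x)=H(U^\intercal x),\qquad
f_1=\sqrt\gamma\,e^{H_U},\qquad f_2=\sqrt\gamma\,e^{-H_U}.
\end{equation}
Each factor is a separable prior composed with a rotation. Its losses are even and have second derivative in $[\frac14,\frac34]$, so the model belongs to $\mG_N(4)$. Whatever $\omega$ and $U$, the posterior is $\gamma$ and $F=0$.

\begin{proposition}[Lower bound]\label{prop:lower}
There are absolute constants $\omega_0\geq 1$ and $c>0$ with the following property. Suppose that $\omega_0\le\omega\le\sqrt N/\omega_0$, and let $\phi$ be admissible with $\ln d\le c\,\omega\sqrt N$. If $U$ is Haar distributed, then with probability at least $1-e^{-\sqrt N}$ the model Eq.~\eqref{hard} satisfies
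\[
F-F_\phi\ge c\,N/\omega^4 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:lower}. The choice $\omega=\max\{\omega_0,\ln d/(c\sqrt N)\}$ is allowed when $N\ge\omega_0^4$ and $\ln d\le cN/\omega_0$. It gives the lower bound of Theorem~\ref{thm:main}.

\paragraph{Reduction to an approximation problem}
Since $\phi$ is admissible, we may take the exact belief $Q=\ln\gamma$ in Eq.~\eqref{Fphi}. Writing $P_1=\frac12Q-P$ and $P_2=\frac12Q+P$ gives
\begin{equation}\label{reduction}
F-F_\phi\ge\inf_{P\in\mV}\Psi[H_U-P],\qquad
\Psi[g]=\ln\EE_\gamma e^{g}+\ln\EE_\gamma e^{-g}.
\end{equation}
The statistics must thus approximate $H_U$ in the sense of two-sided exponential moments.

\paragraph{Origin of the threshold}
Mean square approximation is much easier. For fixed $\omega$, truncating the Hermite series of $\cos\omega t$ at a bounded degree captures any prescribed fraction less than one of the variance of $H_U$, for all $U$ at once. This takes only $N^{O(1)}$ statistics. But $\Psi$ also sees the rare points where one coordinate of $U^\intercal x$ is of order $\sqrt N$. Statistics that do not know $U$ cannot discard these points. A polynomial that follows $\cos\omega t$ near the origin and stays moderate out to that distance needs degree of order $\omega\sqrt N$. The proof shows that, after a random rotation, $d$ arbitrary statistics do no better than polynomials of degree $O(\ln d)$.

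\subsection{Polynomial statistics}

Matching higher moments is the most obvious way to enrich Gaussian beliefs. It does not converge, even at fixed $N$.

\begin{proposition}[Polynomial statistics]\label{prop:poly}
Let $N\ge\omega_0^4$, $\omega=\omega_0$, and let $U$ be any orthogonal matrix. For every admissible $\phi$ whose components are polynomials, of any number and degree, the model Eq.~\eqref{hard} satisfies $F-F_\phi\ge cN$ with an absolute constant $c>0$.
\end{proposition}

The reason is that a polynomial of degree above two makes $\Psi$ infinite (Appendix~\ref{app:conclusion}). A related degeneracy is known for maximum entropy problems with polynomial constraints \citep{Junk2000}.

\subsection{Tree-structured models}

The errors add up along a tree. We use the min--max formula of \citet[Proposition~2]{Baker2020} for general trees, which has one constraint of the form $P_1+P_2=Q$ for each variable with two neighbors.

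\begin{proposition}[Trees]\label{prop:tree}
Fix a tree factor graph in which each variable $x_i\in\bbR^{N_i}$ has two neighbors. Suppose that $N_i\ge N_0$ and that $x_i$ carries admissible statistics of dimension $N_i+1\le d_i\le e^{c_0N_i}$. There are log-concave factors on this graph, with standard Gaussian posterior, such that
\[
F-F_\phi\ge c\sum_i\min\{N_i,\;N_i^3/(\ln d_i)^4\}.
\]
\end{proposition}

\begin{proof}
For each variable take the pair of functions given by Proposition~\ref{prop:lower}, and assign one to each of its neighbors. Let each factor be the product of the functions assigned to it. Every factor log-partition is then a sum over the neighboring variables. Hence both $F$ and $F_\phi$ are sums of their one-variable counterparts.
\end{proof}

\section{Sufficient statistics that attain the bound}\label{sec:upper}

In this section we show that the lower bound cannot be improved on $\mG_N(\kappa)$.

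\begin{proposition}[Upper bound]\label{prop:upper}
Let $\kappa\ge4$, $N\ge2$ and $N+1\le d\le e^N$. There is an admissible $\phi$ with at most $d$ components such that every model in $\mG_N(\kappa)$ satisfies
\[
|F_\phi-F|\le C_\kappa\min\{N,\;N^3/(\ln d)^4\}.
\]
Isotropic Gaussian beliefs achieve the bound $C_\kappa N$.
\end{proposition}

The proof is in Appendix~\ref{app:upper}. We construct $e^{O(\omega\sqrt N)}$ statistics that reproduce all plane waves of frequency at most $\omega$ on a ball of radius $O(\sqrt N)$. The unresolved part of each loss then has size $O(\omega^{-2})$. A uniform estimate would give the error $N\omega^{-2}$. We obtain $N\omega^{-4}$ by writing the unresolved part as the divergence of a small vector field and absorbing it into a change of variables. The starting point is the following sandwich.

\begin{lemma}\label{lem:sandwich}
For all $P\in\mV$,
\begin{equation}\label{holder}
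-F_\phi\le\tfrac12\ln\int f_1^2e^{P}dx+\tfrac12\ln\int f_2^2e^{-P}dx .
\end{equation}
If $\phi$ is integrable under $\pi$, then for every density $q=e^{Q-A_x[Q]}$ with $Q\in\mV$,
\begin{equation}\label{jensen}
-F_\phi\ge\ln Z-\KL[\pi\Vert q].
\end{equation}
\end{lemma}

\begin{proof}
Given any $Q$ in Eq.~\eqref{Fphi}, take $P_1=\frac12(Q+P)$ and $P_2=\frac12(Q-P)$. The Cauchy--Schwarz inequality applied to $A_1$ and $A_2$ gives Eq.~\eqref{holder}. For Eq.~\eqref{jensen}, add the two Jensen inequalities $A_k[P_k]\ge\EE_\pi[\ln f_k+P_k-\ln\pi]$ and subtract $A_x[Q]$.
\end{proof}

\begin{remark}[Convex relaxation]\label{rem:convex}
Let $-F_\phi^{\rm cvx}$ be the infimum over $P\in\mV$ of the right side of Eq.~\eqref{holder}. This is a convex problem, and an instance of the H\"older upper bound on the log-evidence \citep{Minka2005,Liu2011}. We have $F_\phi^{\rm cvx}\le\min\{F,F_\phi\}$, so Proposition~\ref{prop:lower} applies to it. Appendix~\ref{app:upper} bounds $F-F_\phi^{\rm cvx}$ directly. Theorem~\ref{thm:main} therefore also holds for $F_\phi^{\rm cvx}$.
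\end{remark}

\section{Discussion}

\paragraph{Modularity}
The lower bound needs the statistics to be chosen without knowledge of the basis $U$. They may depend on $\omega$, on the losses and even on the exact posterior, since none of these reveals $U$. If $\ln f_1$ and $\ln f_2$ are themselves allowed as statistics, Lemma~\ref{lem:sandwich} gives $F_\phi=F$. Theorem~\ref{thm:main} thus measures the cost of fixing the type of the beliefs independently of the modules.

\paragraph{Random models}
The two factors in Eq.~\eqref{hard} share their basis. Our results therefore do not conflict with the asymptotic predictions of \citet{Baker2020} for independent orthogonally invariant matrices. Nor do they exclude that richer beliefs help a great deal on a particular model.

\paragraph{Fixed points}
Our statements concern the global optimum $F_\phi$, which \citet{Baker2020} single out as the approximation of the free energy. We do not prove that every EP fixed point is inaccurate. The convex relaxation of Remark~\ref{rem:convex} has no suboptimal local minima, so the distinction does not arise there.

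\paragraph{Beyond two GLM factors}
The upper bound is proved only for $\mG_N(\kappa)$, and its statistics are not meant for computation. The messages in a deep tree are generally not of the form Eq.~\eqref{glm}. We do not know whether the threshold $\ln d\asymp\sqrt N$ increases with the depth.

\appendix

\section{Proof of Propositions~\ref{prop:lower} and~\ref{prop:poly}}\label{app:lower}

We construct two distributions $p_\pm$ that are close to $\gamma$ in relative entropy, disagree on $H$, and agree on polynomials of degree up to order $\omega\sqrt N$. We then insert them into Eq.~\eqref{reduction}.

In this appendix $c,C$ denote positive absolute constants that do not depend on $\omega_0$. The constant $\omega_0$ is chosen last and is sufficiently large. Our assumptions give $\omega\ge\omega_0$, $\omega/\sqrt N\le1/\omega_0$ and $N\ge\omega_0^4$.

\subsection{A single angle}

Let $I=[-\frac\pi2,\frac\pi2]$. We regard a probability density on $I$ as a law on $\bbR/2\pi\mathbb Z$, by extending it with period $\pi$ and giving half of the mass to each period. For $N/20\le m\le N$, let $u_m(\theta)=z_m|\cos\theta|^m$ be normalized on $I$, so that $c\sqrt N\le z_m\le C\sqrt N$. For $r\in\bbR$ put
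\[
\Delta_m(r)=\big||r|-\sqrt m\big|/\sqrt N .
\]

\begin{lemma}\label{lem:angle}
For all $r\in\bbR$, with $\Delta=\Delta_m(r)$,
\begin{equation}\label{flat}
\big|\EE_{u_m}\cos(\omega r\sin\theta)\big|\le C(\omega^{-3}+\Delta^2).
\end{equation}
Moreover there is an absolute constant $c_1\in(0,1]$ such that, for each $0<\beta\le\frac12$, there are densities $\nu_\pm$ with the following properties.
\begin{enumerate}
\item[(i)] They give the same expectation to all trigonometric polynomials of degree at most $\frac12\omega\sqrt m$.
\item[(ii)] $\KL[\nu_\pm\Vert u_m]\le2\beta^2+2^{-\omega}$.
\item[(iii)] For all $r$, $\ \pm\EE_{\nu_\pm}\cos(\omega r\sin\theta)\ge c_1\beta-C(\beta\omega\Delta+\Delta^2+\omega^{-3})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u=u_m$ and assume without loss of generality that $r\ge0$. Under $u$, the variable $t=\sin\theta$ has density $z_m(1-t^2)^{(m-1)/2}$ on $[-1,1]$. Its third derivative is bounded by
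$Cz_m(m^2|t|+m^3|t|^3)(1-t^2)^{(m-7)/2}$, whose integral is at most $Cm^{3/2}$. Three integrations by parts bound the left side of Eq.~\eqref{flat} by $C(\sqrt m/(\omega r))^3$. This is at most $C\omega^{-3}$ if $r\ge\sqrt m/2$. Otherwise $\Delta\ge c$ and Eq.~\eqref{flat} is trivial.

\medskip\noindent\emph{An envelope of low degree.}
Let $L=\lceil\omega\rceil$ and $K=\lceil2\sqrt{m/L}\,\rceil$. Since $L\le m$, we have $K\ge2$ and $4m\le LK^2\le9m$. Consider the Jackson-type kernel
\[
J(\theta)=z_m\Big(\frac{\sin K\theta}{K\sin\theta}\Big)^{2L}
=z_m\prod_{j=1}^{K-1}\Big(1-\frac{\sin^2\theta}{\sin^2(j\pi/K)}\Big)^{L}.
\]
The product formula follows from $\sin K\theta=2^{K-1}\prod_{j=0}^{K-1}\sin(\theta+j\pi/K)$, applied at $\theta$ and $-\theta$. The function $J$ has period $\pi$ and satisfies $0\le J\le z_m$. It is a trigonometric polynomial of degree at most $2LK\le6\sqrt{Lm}\le\frac14\omega\sqrt m$.

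Let $I_0=[-\pi/K,\pi/K]$ and $I_1=I\setminus I_0$. On $I_0$ all the terms of the product lie in $[0,1]$. We use the identity $\sum_{j=1}^{K-1}\sin^{-2}(j\pi/K)=(K^2-1)/3$, the inequality $1-ay\le(1-y)^a$ for $a\ge1$, and $\prod(1-y_j)\ge1-\sum y_j$. They give
\begin{equation}\label{lobe}
z_m(1-3m\theta^2)\le J(\theta)\le z_m(\cos\theta)^{2L(K^2-1)/3}\le u(\theta)\qquad\text{on }I_0 .
\end{equation}
On $I_1$, the bound $|\sin\theta|\ge2|\theta|/\pi$ gives $J(\theta)\le z_m4^{-L}(\pi/(K\theta))^4$. Since $\int_{I_1}\theta^{-4}\le CK^3$ and $\int_{I_1}\theta^{-4}\ln\sec\theta\le CK$,
\begin{equation}\label{tail}
\int_{I_1}J\,(1+m\ln\sec\theta)\,d\theta
\le C4^{-L}\Big(\frac{\sqrt m}{K}+\frac{m^{3/2}}{K^3}\Big)
\le C4^{-L}L^{3/2}\le3^{-\omega}.
\end{equation}
The interval $|\theta|\le1/(3\sqrt m)$ lies in $I_0$, and $\theta^2\le2\ln\sec\theta$ on $I$. Eqs~\eqref{lobe} and~\eqref{tail} therefore imply
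\begin{equation}\label{Jmoments}
c\le\int_IJ\le2,\qquad\int_I\theta^2J\le\frac CN,\qquad\int_I|\theta|J\le\frac{C}{\sqrt N}.
\end{equation}

\medskip\noindent\emph{Definition and property (i).}
Let $\Omega$ be an even integer with $|\Omega-\omega\sqrt m|\le1$. Put $\eta=\int_{I_1}J\le3^{-\omega}$ and
\[
v_\pm=u+J\mathbf 1_{I_1}\pm\beta J\cos\Omega\theta,\qquad \nu_\pm=\frac{v_\pm}{1+\eta}.
\]
By Eq.~\eqref{lobe}, $v_\pm\ge0$. All frequencies of $J\cos\Omega\theta$ exceed $\frac12\omega\sqrt m$ in absolute value. Hence $\nu_\pm$ are probability densities and (i) holds.

\medskip\noindent\emph{Property (ii).}
Jensen's inequality gives $\int_I u\ln(v_\pm/u)\le\ln(1+\eta)$. It follows that
\[
(1+\eta)\,\KL[\nu_\pm\Vert u]
=\int_I v_\pm\ln\frac{v_\pm}{u}-(1+\eta)\ln(1+\eta)
\le\int_I(v_\pm-u)\ln\frac{v_\pm}{u}.
\]
On $I_0$ we have $|v_\pm/u-1|\le\beta$, so the contribution of $I_0$ is at most $2\beta^2$. On $I_1$ we have $0\le v_\pm-u\le2J$ and $v_\pm/u\le3\sec^m\theta$. By Eq.~\eqref{tail}, the contribution of $I_1$ is at most $C3^{-\omega}\le2^{-\omega}$.

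\medskip\noindent\emph{Property (iii).}
Since $2\Omega$ exceeds the degree of $J$, we have $\int_IJ\cos^2\Omega\theta=\frac12\int_IJ$. On $I$,
\[
|\omega r\sin\theta-\Omega\theta|\le(\omega\sqrt N\Delta+1)|\theta|+\omega\sqrt N\,\theta^2 .
\]
Together with Eq.~\eqref{Jmoments} this gives
\[
\int_IJ\cos(\Omega\theta)\cos(\omega r\sin\theta)\,d\theta
\ge c-C\omega\Delta-\frac{C\omega}{\sqrt N}\ge\frac c2-C\omega\Delta .
\]
In $\int_I v_\pm\cos(\omega r\sin\theta)$, the term coming from $u$ is bounded by Eq.~\eqref{flat}, and the term coming from $J\mathbf 1_{I_1}$ by $\eta\le\omega^{-3}$. Dividing by $1+\eta\in[1,2]$ proves (iii).
\end{proof}

\subsection{Two distributions with matching moments}

The Gaussian measure is a product measure in spherical coordinates, so we can modify its angles one at a time. Let $n=\lfloor N/16\rfloor$. Take the following independent variables: a radius $r_1$ with the $\chi_{2n}$ law, angles $\theta_1,\dots,\theta_n$, a uniform unit vector $\zeta\in\bbR^n$, and a standard Gaussian vector $y\in\bbR^{N-2n}$. Define
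\[
x_j=r_j\sin\theta_j,\quad r_{j+1}=r_j\cos\theta_j\quad(1\le j\le n),\qquad
x=(x_1,\dots,x_n,\;r_{n+1}\zeta,\;y).
\]
Put $m_j=2n-j-1$, which lies in $[N/20,N]$ for $1\le j\le n+1$. If each $\theta_j$ has law $u_{m_j}$, then $x$ has law $\gamma$. Let $p_\pm$ be the law of $x$ when each $\theta_j$ has instead the law $\nu_\pm$ of Lemma~\ref{lem:angle}, with $m=m_j$ and
\[
\beta=c_1/(16\omega^2).
\]

\begin{lemma}\label{lem:pair}
Write $\xi=x/\|x\|$ and $D=\lfloor\omega\sqrt N/10\rfloor$.
\begin{enumerate}
\item[(a)] Under $p_\pm$, the norm $\|x\|$ has the $\chi_N$ law and is independent of $\xi$.
\item[(b)] Polynomials in $\xi$ of degree at most $D$ have the same expectation under $p_+$ and $p_-$.
\item[(c)] If $\xi,\xi'$ are independent, each drawn under $p_+$ or $p_-$, then $\mathbb P(|\xi\cdot\xi'|>\frac12)\le Ce^{-cN}$.
\item[(d)] $\EE_{p_+}H-\EE_{p_-}H-\KL[p_+\Vert\gamma]-\KL[p_-\Vert\gamma]\ge cN\omega^{-4}$.
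\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $x=(r_1e,y)$, where $e$ is a unit vector determined by the angles and $\zeta$. The norm $\|x\|=(r_1^2+\|y\|^2)^{1/2}$ has the $\chi_N$ law, and it is independent of the pair formed by $e$ and $(r_1,y)/\|x\|$.

(b) When all other variables are fixed, $\xi$ is an affine function of $(\cos\theta_j,\sin\theta_j)$. A polynomial of degree $D$ in $\xi$ is thus a trigonometric polynomial of degree at most $D\le\frac12\omega\sqrt{m_j}$ in $\theta_j$. By Lemma~\ref{lem:angle}(i), we can replace $\nu_+$ by $\nu_-$ one angle at a time.

(c) Since $2n\le N/8$, we have $r_1^2\le\frac14\|x\|^2$ except with probability $Ce^{-cN}$. When this holds for both samples, the first $2n$ coordinates contribute at most $\frac14$ to $|\xi\cdot\xi'|$. The remaining blocks have independent uniform directions. They contribute at most $\frac14$ except with probability $Ce^{-cN}$.

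(d) By data processing and Lemma~\ref{lem:angle}(ii),
\begin{equation}\label{klpair}
\KL[p_\pm\Vert\gamma]\le n(2\beta^2+2^{-\omega}).
\end{equation}
For $j\le n+1$, $|r_j|$ is the norm of the coordinates $j,\dots,2n$ of $x$. It is a $1$-Lipschitz function of $x$, with mean $\sqrt{m_j}+O(1)$ under $\gamma$. Gaussian concentration gives $\EE_\gamma\exp\big((|r_j|-\sqrt{m_j})^2/8\big)\le C$. By Eqs~\eqref{gibbs} and~\eqref{klpair},
\[
\EE_{p_\pm}\Delta_{m_j}(r_j)^2\le C\big(N^{-1}+\omega^{-4}\big)\le\frac{C}{\omega_0^2\,\omega^2}.
\]
For $j\le n$, the angle $\theta_j$ is independent of $r_j$. Lemma~\ref{lem:angle}(iii) then gives
\[
\pm\EE_{p_\pm}\cos\omega x_j\ge c_1\beta-\frac{C}{\omega_0\,\omega^2}.
\]
Each coordinate of $\zeta$ has the law of $\sin\theta$ under $u_{m_{n+1}}$. For $n<j\le2n$, Eq.~\eqref{flat} therefore gives $|\EE_{p_\pm}\cos\omega x_j|\le C/(\omega_0\omega^2)$. For $j>2n$ the expectations under $p_+$ and $p_-$ coincide. Summing over $j$ and using Eq.~\eqref{klpair}, the left side of (d) is at least
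\[
\frac{n}{\omega^4}\Big(\frac{c_1^2}{32}-\frac{C}{\omega_0}-\frac{c_1^2}{64}-2\omega^42^{-\omega}\Big).
\]
This is at least $cN\omega^{-4}$ when $\omega_0$ is large.
\end{proof}

\subsection{Random rotation}

For $P\in L^2(\gamma)$, set
\[
\sigma_U(P)=\EE_{p_+}P(Ux)-\EE_{p_-}P(Ux).
\]
By Lemma~\ref{lem:pair}(a), $Ux$ has law $\gamma$ when $U$ is Haar distributed and independent of $x\sim p_\pm$. Both expectations thus exist for almost every $U$. They do not depend on the representative of $P$, because $p_\pm$ are absolutely continuous by Eq.~\eqref{klpair}.

\begin{lemma}\label{lem:rotation}
For all $P\in L^2(\gamma)$, $\ \EE_U\,\sigma_U(P)^2\le Ce^{-c\omega\sqrt N}\,\EE_\gamma P^2$.
\end{lemma}

\begin{proof}
Let $\bar P(\xi)=\EE P(\rho\xi)$, where $\rho$ has the $\chi_N$ law. Let $\sigma$ be the difference of the laws of $\xi$ under $p_+$ and $p_-$. By Lemma~\ref{lem:pair}(a), $\sigma_U(P)=\int\bar P(U\xi)\,d\sigma(\xi)$. Expand $\bar P=\sum_kY_k$ in spherical harmonics. With norms taken for the uniform probability on the sphere, $\sum_k\|Y_k\|^2\le\EE_\gamma P^2$.

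We use the Funk--Hecke formula and Laplace's integral for the Gegenbauer polynomials $G_k$, normalized by $G_k(1)=1$ \citep[Chapter~2]{Atkinson2012}. They read
\[
\EE_U\,\bar P(U\xi)\bar P(U\xi')=\sum_k\|Y_k\|^2G_k(\xi\cdot\xi'),\qquad
G_k(t)=\EE\big(t+i\sqrt{1-t^2}\,s\big)^k,
\]
where $s$ is one coordinate of a uniform unit vector in $\bbR^{N-1}$. Hence
\[
\EE_U\,\sigma_U(P)^2=\sum_k\|Y_k\|^2\iint G_k(\xi\cdot\xi')\,d\sigma(\xi)\,d\sigma(\xi').
\]
For $k\le D$ the double integral vanishes by Lemma~\ref{lem:pair}(b). Laplace's integral gives $|G_k|\le1$ on $[-1,1]$, and for $|t|\le\frac12$,
\[
|G_k(t)|\le2^{-k/2}+\mathbb P(|s|>\tfrac12)\le2^{-k/2}+Ce^{-cN}.
\]
For $k>D$, Lemma~\ref{lem:pair}(c) then bounds the double integral by $C(2^{-D/2}+e^{-cN})$. Since $\omega\sqrt N\le N$, the lemma follows.
\end{proof}

\subsection{Conclusion}\label{app:conclusion}

Apply Eq.~\eqref{gibbs} to the two terms of $\Psi$, with the images of $p_+$ and $p_-$ under $U$. By Lemma~\ref{lem:pair}(d), whenever $\sigma_U(P)$ is defined,
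\begin{equation}\label{final}
\Psi[H_U-P]\ge cN\omega^{-4}-\sigma_U(P).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $e_1,\dots,e_{d'}$ be an orthonormal basis of the centered functions in $\mV\cap L^2(\gamma)$, so that $d'\le d$. By Lemma~\ref{lem:rotation} and Markov's inequality,
\begin{equation}\label{good}
\sum_{i=1}^{d'}\sigma_U(e_i)^2\le N^{-6}
\end{equation}
except with probability $CdN^6e^{-c\omega\sqrt N}$. This probability is at most $e^{-\sqrt N}$ if $\ln d\le\frac c2\omega\sqrt N$ and $\omega_0$ is large.

Fix $U$ satisfying Eq.~\eqref{good}. Let $P\in\mV$ and $g=H_U-P$. By Eq.~\eqref{reduction}, it suffices to bound $\Psi[g]$ from below, and we may assume $\Psi[g]\le N$. Then $g$ is integrable, and $g_0=g-\EE_\gamma g$ satisfies $\Psi[g_0]=\Psi[g]$. Both terms of $\Psi[g_0]$ are nonnegative by Jensen's inequality, so each is at most $N$. Hence $\gamma(|g_0|>t)\le2e^{N-t}$, and $g$ has standard deviation at most $CN$. The same holds for $P$, since $|H_U|\le N$.

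As $\sigma_U$ vanishes on constants, Eq.~\eqref{good} gives $|\sigma_U(P)|\le CN^{-2}$. Finally $N\omega^{-4}\ge\omega_0^4/N$, so Eq.~\eqref{final} yields $\Psi[g]\ge\frac c2N\omega^{-4}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
If $P$ has degree at least three, then $|P|$ grows at least cubically in some open cone. Since $H_U$ is bounded, $\Psi[H_U-P]=+\infty$. If $P$ has degree at most two, then $\sigma_U(P)=0$ for every $U$, by Lemma~\ref{lem:pair}(a) and (b). The result follows from Eqs~\eqref{reduction} and~\eqref{final}.
\end{proof}

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

In this appendix the constants, including those in $O(\cdot)$, depend only on $\kappa$.

\subsection{Isotropic beliefs}

Adding a constant to a loss does not change $F_\phi-F$, so we assume $\ell_{kj}(0)=0$. Eq.~\eqref{class} gives $M_k\le\kappa N$, $\|\nabla V_k(0)\|\le\kappa^2\sqrt N$ and $\nabla^2V_k\preceq\kappa^2I$. Therefore
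\begin{equation}\label{growth}
c\|x\|^2-CN\le V_k(x)\le C(\|x\|^2+N),\qquad|\ln Z|\le CN,\qquad\EE_\pi\|x\|^2\le CN.
\end{equation}
Lemma~\ref{lem:sandwich} with $P=0$ and $q=\gamma$ now gives $|F_\phi-F|\le CN$ for isotropic beliefs. This proves the proposition whenever $\ln d=O(\sqrt N)$.

By Eq.~\eqref{growth}, we can also fix a radius $R=C\sqrt N\ge1$ such that, for every model in the class, the ball $B=\{\|x\|\le R\}$ satisfies
\begin{equation}\label{outside}
\int_{B^c}\Big(f_1^2+f_2^2+e^{-\|x\|^2}+(N+\|x\|^2)f_1f_2\Big)dx\le Ze^{-2N}.
\end{equation}

\subsection{Compressed plane waves}

\begin{lemma}\label{lem:waves}
For $1\le\omega\le\sqrt N$ there is a bounded Borel map $\psi:\bbR^N\to\bbR^{d_0}$, vanishing outside $B$, with $\ln d_0\le C\omega\sqrt N$ and the following property. Every function $\cos(v\cdot x+b)$ with $\|v\|\le\omega$ is within $N^{-6}$ of a linear combination of the components of $\psi$, uniformly on $B$.
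\end{lemma}

\begin{proof}
In the Hilbert space $\bigoplus_{k\ge0}(\bbR^N)^{\otimes k}$, put
\[
\Phi(x)=\bigoplus_k\Big(\frac\omega R\Big)^{k/2}\frac{x^{\otimes k}}{\sqrt{k!}},\qquad
\Theta(v,b)=\bigoplus_k\cos\Big(b+\frac{k\pi}2\Big)\Big(\frac R\omega\Big)^{k/2}\frac{v^{\otimes k}}{\sqrt{k!}} .
\]
Their inner product is $\cos(v\cdot x+b)$. For $x\in B$ and $\|v\|\le\omega$, both squared norms are at most $e^{\omega R}$.

Choose nets of mesh $cN^{-7}$ for $x\in B$ and for $(v,b)$ with $\|v\|\le\omega$ and $b\in[0,2\pi]$. For small $c$, rounding to the nets changes the cosine by at most $\frac12N^{-6}$. Together the nets have $S\le e^{CN\ln N}$ points.

We use the lemma of \citet{Johnson1984} in its inner product form. Given $S\ge2$ vectors and $0<\delta<1$, there is a linear map $\Pi$ into dimension $O(\delta^{-2}\ln S)$ that changes the inner product of any two of them by at most $\delta$ times the product of their norms. Apply it to the images of the nets under $\Phi$ and $\Theta$, with $\delta=\frac12N^{-6}e^{-\omega R}$. Set $\psi(x)=\mathbf 1_B(x)\,\Pi\Phi(\hat x)$, where $\hat x$ is the net point nearest to $x$, with ties broken in a fixed order.
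\end{proof}

Our statistics are
\begin{equation}\label{stats}
\phi(x)=\big(x,\;\|x\|^2,\;\|x\|^2\mathbf 1_{B^c}(x),\;\psi(x)\big).
\end{equation}
They are admissible and integrable under $\pi$. Their number is at most $\exp(C_1\omega\sqrt N)$ for a constant $C_1\ge1$.

\begin{lemma}\label{lem:split}
For $k=1,2$ there are a function $S_k\in\mV$ vanishing outside $B$ and a $C^1$ vector field $T_k$ with symmetric Jacobian such that
\[
V_k=S_k+\dv T_k+O(N^{-3})\quad\text{on }B,
\]
while $\|T_k\|\le C\sqrt N\omega^{-3}$ and $\|\nabla T_k\|_{\rm op}\le C\omega^{-2}$ on $\bbR^N$.
\end{lemma}

\begin{proof}
Multiply each loss by $\chi(t/R)$, where $\chi$ is a fixed smooth function equal to one on $[-1,1]$ and supported in $[-2,2]$. This does not change $V_k$ on $B$. A modified loss $\ell$ satisfies $|\ell''|\le C$ and $\int|\ell|\le CR^3$.

Fix a real even Schwartz function $\varphi$ whose Fourier transform is supported in $[-1,1]$ and equals one near the origin. Then $\varphi$ has integral one and vanishing first and second moments. Put $\varphi_\omega(t)=\omega\varphi(\omega t)$. Let $\Lambda$ be a primitive of $\ell$, and let $\tau=\Lambda-\Lambda*\varphi_\omega$. Then $\ell=\ell*\varphi_\omega+\tau'$, and Taylor's formula gives
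\[
|\tau|\le C\omega^{-3},\qquad|\tau'|\le C\omega^{-2}.
\]
Define $T_k(x)=\sum_jw_{kj}\,\tau_{kj}(w_{kj}\cdot x)$. Its Jacobian is $\sum_j\tau_{kj}'\,w_{kj}w_{kj}^\intercal$ and its divergence is $\sum_j\tau_{kj}'$. The two bounds on $T_k$ follow from Eq.~\eqref{class}.

By Fourier inversion, $\ell*\varphi_\omega$ is a superposition of cosines of frequency at most $\omega$, with total weight at most $C\omega R^3\le CN^2$. Apply Lemma~\ref{lem:waves} to these cosines and sum over the $M_k\le\kappa N$ losses. This gives $S_k$ with error $O(N^{-3})$.
\end{proof}

\subsection{Exponential moments of a divergence}

\begin{lemma}\label{lem:div}
Let $0<\delta\le\frac14$. Let $T$ be a $C^1$ vector field with symmetric Jacobian, $\|T\|\le\delta\sqrt N$ and $\|\nabla T\|_{\rm op}\le\delta$. Then
\[
\ln\EE_\pi e^{\dv T}\le\EE_\pi\dv T+CN\delta^2 .
\]
\end{lemma}

\begin{proof}
Let $V=V_1+V_2$ and $g=\nabla V\cdot T$. The map $x\mapsto x+2T(x)$ is a diffeomorphism of $\bbR^N$, and
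\[
\ln\det(I+2\nabla T)\ge2\dv T-4N\delta^2,\qquad V(x+2T)\le V(x)+2g+CN\delta^2 .
\]
Changing variables in $\int e^{-V}$ thus gives $\EE_\pi e^{2(\dv T-g)}\le e^{CN\delta^2}$. Let $\tilde\pi$ be the density proportional to $\pi e^{\dv T}$, and let $h=\KL[\tilde\pi\Vert\pi]$, which is finite. By Eq.~\eqref{gibbs},
\begin{equation}\label{div1}
\EE_{\tilde\pi}[\dv T-g]\le\tfrac12h+CN\delta^2 .
\end{equation}

We next use Talagrand's transport inequality: if $\nabla^2V\succeq aI$, the squared quadratic Wasserstein distance from $\tilde\pi$ to $\pi$ is at most $2h/a$ \citep{Otto2000}. It provides a coupling of $X\sim\tilde\pi$ and $Y\sim\pi$ with $\EE\|X-Y\|^2\le Ch$. We have
\begin{align*}
g(X)-g(Y)&=(\nabla V(X)-\nabla V(Y))\cdot T(X)+\nabla V(Y)\cdot(T(X)-T(Y))\\
&\le C\delta\big(\sqrt N+\|\nabla V(Y)\|\big)\|X-Y\| .
\end{align*}
Integration by parts gives $\EE_\pi\|\nabla V\|^2=\EE_\pi\operatorname{Tr}\nabla^2V\le CN$ and $\EE_\pi g=\EE_\pi\dv T$. Hence
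\begin{equation}\label{div2}
\EE_{\tilde\pi}\,g-\EE_\pi\dv T\le C\delta\sqrt{Nh}\le\tfrac12h+CN\delta^2 .
\end{equation}
Add Eqs~\eqref{div1} and~\eqref{div2}, and use $\ln\EE_\pi e^{\dv T}=\EE_{\tilde\pi}\dv T-h$.
\end{proof}

\subsection{Conclusion}

Take $\omega=\ln d/(C_1\sqrt N)\le\sqrt N$. We may assume that $\omega$ exceeds a large constant, since isotropic beliefs cover the other case. The statistics Eq.~\eqref{stats} then number at most $d$, and Lemma~\ref{lem:div} applies to the fields $\pm T_1\pm T_2$ with $\delta=C\omega^{-2}\le\frac14$. Put $\varepsilon=N\omega^{-4}$. Since $\varepsilon\ge1/N$, terms of order $N^{-3}$ or $e^{-N}$ are $O(\varepsilon)$.

\paragraph{Overestimation of the evidence}
Let $P=S_1-S_2$ and $b=\EE_\pi\dv(T_2-T_1)$, so that $|b|\le N$. By Lemma~\ref{lem:split}, on $B$,
\[
f_1^2e^{P}=Z\pi\exp\big(\dv(T_2-T_1)+O(N^{-3})\big).
\]
Outside $B$ we have $P=0$. Lemma~\ref{lem:div} and Eq.~\eqref{outside} give
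\[
\ln\int f_1^2e^Pdx\le\ln Z+\ln\big(e^{b+C\varepsilon}+e^{-2N}\big)\le\ln Z+b+O(\varepsilon).
\]
In the same way, $\ln\int f_2^2e^{-P}dx\le\ln Z-b+O(\varepsilon)$. The terms $\pm b$ cancel in Eq.~\eqref{holder}, and we obtain $F-F_\phi\le F-F_\phi^{\rm cvx}\le C\varepsilon$.

\paragraph{Underestimation of the evidence}
Let $Q=-S_1-S_2-\|x\|^2\mathbf 1_{B^c}$ and $b'=\EE_\pi\dv(T_1+T_2)$. On $B$ we have $V+Q=\dv(T_1+T_2)+O(N^{-3})$. As above, this gives $A_x[Q]\le\ln Z+b'+O(\varepsilon)$. Outside $B$, both $V+Q$ and $\dv(T_1+T_2)$ are $O(N+\|x\|^2)$. Eq.~\eqref{outside} therefore gives $\EE_\pi[V+Q]=b'+O(\varepsilon)$. For $q=e^{Q-A_x[Q]}$ we get
\[
\KL[\pi\Vert q]=A_x[Q]-\ln Z-\EE_\pi[V+Q]\le C\varepsilon .
\]
By Eq.~\eqref{jensen}, $F_\phi-F\le C\varepsilon$. Since $\varepsilon=C_1^4N^3/(\ln d)^4$, Proposition~\ref{prop:upper} is proved. \qed

\begin{thebibliography}{99}

\bibitem[Atkinson and Han(2012)]{Atkinson2012}
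K.~Atkinson and W.~Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.

\bibitem[Baker et~al.(2020)]{Baker2020}
A.~Baker, B.~Aubin, F.~Krzakala and L.~Zdeborov\'a. Tree-AMP: compositional inference with tree approximate message passing. arXiv:2004.01571, 2020.

\bibitem[Barron(1993)]{Barron1993}
A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39, 1993.

\bibitem[Chan et~al.(2016)]{Chan2016}
S.~O. Chan, J.~R. Lee, P.~Raghavendra and D.~Steurer. Approximate constraint satisfaction requires large LP relaxations. \emph{J. ACM}, 63, 2016.

\bibitem[Cunningham et~al.(2011)]{Cunningham2011}
J.~P. Cunningham, P.~Hennig and S.~Lacoste-Julien. Gaussian probabilities and expectation propagation. arXiv:1111.6832, 2011.

\bibitem[Dehaene and Barthelm\'e(2015)]{Dehaene2015}
G.~Dehaene and S.~Barthelm\'e. Bounding errors of expectation-propagation. In \emph{NeurIPS}, 2015.

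\bibitem[Dehaene and Barthelm\'e(2018)]{Dehaene2018}
G.~Dehaene and S.~Barthelm\'e. Expectation propagation in the large data limit. \emph{J. R. Stat. Soc. B}, 80, 2018.

\bibitem[Diakonikolas et~al.(2017)]{Diakonikolas2017}
I.~Diakonikolas, D.~M. Kane and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.

\bibitem[Fletcher et~al.(2018)]{Fletcher2018}
A.~K. Fletcher, S.~Rangan and P.~Schniter. Inference in deep networks in high dimensions. In \emph{ISIT}, 2018.

\bibitem[Heskes et~al.(2005)]{Heskes2005}
T.~Heskes, M.~Opper, W.~Wiegerinck, O.~Winther and O.~Zoeter. Approximate inference techniques with expectation constraints. \emph{J. Stat. Mech.}, P11015, 2005.

\bibitem[Johnson and Lindenstrauss(1984)]{Johnson1984}
W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26, 1984.

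\bibitem[Junk(2000)]{Junk2000}
M.~Junk. Maximum entropy for reduced moment problems. \emph{Math. Models Methods Appl. Sci.}, 10, 2000.

\bibitem[Lee and Shraibman(2009)]{Lee2009}
T.~Lee and A.~Shraibman. An approximation algorithm for approximation rank. In \emph{CCC}, 2009.

\bibitem[Liu and Ihler(2011)]{Liu2011}
Q.~Liu and A.~Ihler. Bounding the partition function using H\"older's inequality. In \emph{ICML}, 2011.

\bibitem[Minka(2001)]{Minka2001}
T.~Minka. Expectation propagation for approximate Bayesian inference. In \emph{UAI}, 2001.

\bibitem[Minka(2005)]{Minka2005}
T.~Minka. Divergence measures and message passing. Technical report MSR-TR-2005-173, 2005.

\bibitem[Opper and Winther(2005)]{Opper2005}
M.~Opper and O.~Winther. Expectation consistent approximate inference. \emph{J. Mach. Learn. Res.}, 6, 2005.

\bibitem[Otto and Villani(2000)]{Otto2000}
F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173, 2000.

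\bibitem[Rangan et~al.(2019)]{Rangan2019}
S.~Rangan, P.~Schniter and A.~K. Fletcher. Vector approximate message passing. \emph{IEEE Trans. Inform. Theory}, 65, 2019.

\bibitem[Rauh(2013)]{Rauh2013}
J.~Rauh. Optimally approximating exponential families. \emph{Kybernetika}, 49, 2013. arXiv:1111.0483.

\bibitem[Sherstov(2011)]{Sherstov2011}
A.~A. Sherstov. The pattern matrix method. \emph{SIAM J. Comput.}, 40, 2011.

\bibitem[Stieltjes(1894)]{Stieltjes1894}
T.-J. Stieltjes. Recherches sur les fractions continues. \emph{Ann. Fac. Sci. Toulouse}, 8, 1894.

\bibitem[Yehudai and Shamir(2019)]{Yehudai2019}
G.~Yehudai and O.~Shamir. On the power and limitations of random features for understanding neural networks. In \emph{NeurIPS}, 2019.

\end{thebibliography}

\end{document}
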